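# Below the Identification Threshold: Learning and Certifying Bounded Mechanisms from Few Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a higher-order mechanism stays hidden when there are too few source environments to identify it? Recent work on hypergraph order selection shows that identifying a quadratic mechanism on $d$ hidden orientations, from population values and first moments, takes $E_*=d-\Theta(\sqrt d)$ product environments. We determine the optimal worst-case error at every smaller count, over all quadratic mechanisms with values in $[0,1]$. With exact moments from $E<E_*$ environments fixed in advance, the squared learning error and the smallest certifiable coarse loss both have order
$$\min\left\{1,\ \frac{E_*-E}{dE}+\frac{\log^2(ed/E)}{E^2}\right\}.$$
A tolerance $\varepsilon$ between $1/d$ and a small constant therefore takes $\Theta(1/\varepsilon+\log d/\sqrt\varepsilon)$ environments. For fixed degree $q\ge2$ and exact moments of order $\ell<q$, the error is $\Theta(E^{-1/(q-\ell)})$ when $E$ lies between a polylogarithm of $d$ and a small multiple of $d^{q-\ell}$. The main tool is a multilinear extension of the Kashin–Garnaev–Gluskin theorem. For quadratic mechanisms under Gaussian noise, we find the minimax learning rate at normalized budgets up to $d^4$. We also show that a limited budget can force more environments than exact moments require.

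## 1 Introduction

Must a learner identify a mechanism before it can safely discard higher-order structure? Anonymous (2026) studies hypergraphs whose lower-order views hide $d$ binary orientations. Each source environment releases a population mean and $d$ first moments. For a quadratic mechanism, these releases first become identifying at
$$E_*=d+1-m_d,\qquad m_d=\left\lfloor\frac{\sqrt{8d+1}-1}{2}\right\rfloor \tag{1}$$
environments. That work obtains learning and certification rates from $E_*$ onward. Below $E_*$, it shows that some ambiguity survives at every budget.

The size of this ambiguity decides how far the environment requirement can be lowered. The parameter ball of Anonymous (2026) has squared radius below $1/(8d^2)$, a condition imposed to keep outcome probabilities in $[0,1]$. Its rates therefore concern tolerances below $d^{-2}$. We study every quadratic mechanism with values in $[0,1]$, a class that contains this ball and also contains effects of constant size.

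Boundedness alone limits what a good design can miss. At a small constant tolerance, $\Theta(\log d)$ environments are necessary and sufficient. One environment short of identification, the optimal error is $\Theta(d^{-2})$, which is the scale of the earlier parameter ball. We determine the whole curve between these points.

We make three contributions.

- **We find the optimal error at every count below identification.** For bounded quadratic mechanisms and exact first moments, lower bounds over all fixed designs match our constructions up to universal constants (Theorem 4.1).
- **We extend the law to every fixed degree and moment order.** Over the range in Theorem 5.1, the error is $\Theta(E^{-1/(q-\ell)})$, with no dependence on $d$. The proof rests on a sharp inequality for multilinear forms (Theorem 5.2).
- **We quantify the effect of noise on the quadratic problem.** Designs built from codes attain the minimax rate in the budget range of Theorem 6.1. When that rate is $d^{-a}$ for fixed $0<a<1$, attaining it takes $\Theta(d^a)$ environments. Theorem 6.2 separates the noisy and exact environment requirements.

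## 2 Related Work

**Environment counts.** The observation model, the threshold (1), and the certification criterion come from Anonymous (2026), the closest earlier work. The count in (1) has the same form as the Ledermann (1937) bound in factor analysis. Our lower bound near this threshold adapts the extreme-point argument of Barvinok (1995) and Pataki (1998).

**Widths and sparse recovery.** For linear mechanisms observed through values, the problem is the Gelfand width of the $\ell_1$ ball, determined by Kashin (1977) and Garnaev & Gluskin (1984). For quadratic mechanisms, the mixed-norm inequality of Littlewood (1930) and standard joint-sparse recovery arguments (Foucart & Rauhut, 2013) give the bound $O(\log(ed/E)/E)$. Theorem 4.1 improves this bound by an unbounded factor throughout $\log d\ll E\ll d$. Davies & Eldar (2012) showed that high rank helps exact joint-sparse recovery. Lemma C.1 uses a related effect for the singular values of the recovery error.

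**Bounded low-degree functions.** Eskenazis & Ivanisvili (2022) use the Bohnenblust–Hille inequality to learn a bounded degree-$q$ function from $O_q(\varepsilon^{-q-1}\log d)$ random labelled vertices. Eskenazis et al. (2023) prove that the logarithm is necessary, and van Doornmalen et al. (2026) study noisy evaluations under uniform loss. The idea that boundedness can replace sparsity comes from this literature. Our exact-moment guarantees hold for all mechanisms at once under one design. They use population moments, so they are not bounds in the vertex-query model.

**Multilinear inequalities and codes.** Iterating Grothendieck's inequality is a known technique (Bombal et al., 2004), and Lemma C.3 is an instance of it. Lemma C.4 plays the role that Blei's mixed-norm inequality plays in Bohnenblust–Hille proofs (Blei, 2001), with singular subspaces in place of coordinates. The noisy results use incoherent vectors as in deterministic sketching (Nelson et al., 2012), Maurey's sampling argument, and the rank bound of Alon (2009).

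## 3 Setting and Observation Model

**Bounded mechanisms.** Let $d\ge10$. The hidden orientations $X\in\{-1,1\}^d$ are uniform under the target law. Let $\mathcal P_{d,q}$ be the multiaffine polynomials of degree at most $q$, with $\|f\|_2^2=\mathbb E f(X)^2$ and $\|f\|_\infty=\max_X|f(X)|$. The stable mechanism $\eta(X)=\Pr(Y=1\mid X)$ belongs to
$$\mathcal M_{d,q}=\{\eta\in\mathcal P_{d,q}:0\le\eta\le1\text{ on }\{-1,1\}^d\}.$$
A coarse view that hides $X$ loses $V(\eta)=\operatorname{Var}\eta(X)$ in Brier risk.

**Exact releases.** Fix $0<\alpha\le1/2$. A *design* is a nonrandom list of means $x_1,\dots,x_E$ with $\|x_e\|_2\le\alpha$. In environment $e$, the orientations are independent with mean $x_e$. Its order-$\ell$ release consists of
$$\mathbb E_e\Big[Y\prod_{i\in S}\frac{X_i-x_{e,i}}{1-x_{e,i}^2}\Big]=\partial_S\eta(x_e),\qquad |S|\le\ell. \tag{2}$$
Call $f\in\mathcal P_{d,q}$ *invisible* if $\partial_Sf(x_e)=0$ for all $e$ and all $|S|\le\ell$.

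**Learning and certification.** Let $\mathrm{Learn}_{q,\ell}(E)$ be the infimum, over designs and estimators, of $\sup_{\eta\in\mathcal M_{d,q}}\|\widehat\eta-\eta\|_2^2$. Let $\mathrm{Cert}_{q,\ell}(E)$ be the infimum of tolerances $\varepsilon$ for which some design and rule accept $\eta\equiv1/2$ and reject every $\eta\in\mathcal M_{d,q}$ with $V(\eta)\ge\varepsilon$. Then
$$\frac14\inf_{\text{designs}}\sup_f\operatorname{Var}f=\mathrm{Cert}_{q,\ell}(E)\le\mathrm{Learn}_{q,\ell}(E)\le\inf_{\text{designs}}\sup_f\|f\|_2^2, \tag{3}$$
where $f$ ranges over invisible polynomials with $\|f\|_\infty\le1$. Indeed, the mechanisms sharing the release of $1/2$ are exactly the functions $(1\pm f)/2$. This gives the equality and the first inequality. For the last inequality, return any bounded mechanism consistent with the release.

## 4 What Remains Hidden Below Identification

**Theorem 4.1** (Optimal error at every environment count)**.** *For all $d\ge10$ and $1\le E<E_*$, with universal comparison constants,*
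$$\mathrm{Learn}_{2,1}(E)\asymp\mathrm{Cert}_{2,1}(E)\asymp\min\left\{1,\ \frac{E_*-E}{dE}+\frac{\log^2(ed/E)}{E^2}\right\}. \tag{4}$$

The law has four regimes. The final row below is Theorem E.10 of Anonymous (2026).

| Environments | Order of the optimal error |
|---|---|
| $E\lesssim\log d$ | $1$ |
| $\log d\lesssim E\lesssim\log^2d$ | $\log^2d/E^2$ |
| $\log^2d\lesssim E\le d/2$ | $1/E$ |
| $d/2<E<E_*$ | $(E_*-E)/d^2$ |
| $E\ge E_*$ | $0$ |

Inverting (4) shows that, for $1/d\le\varepsilon\le\varepsilon_0$ with $\varepsilon_0$ a universal constant, either task requires
$$E\asymp\frac1\varepsilon+\frac{\log d}{\sqrt\varepsilon}. \tag{5}$$

**Why two terms appear.** Every design misses a dense interaction among $O(E)$ orientations. It also misses a product of two linear forms that both vanish at all environment means. These examples give the two terms in (5). The upper bound shows that no other interaction hides more energy, up to a constant.

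**The last environments.** Close to $E_*$, we choose the unspanned subspace so that the rows of its basis matrix lie on two linear subspaces. Every invisible Hessian then has rank at most $4(E_*-E)$, and boundedness forces each of its eigenvalues to be $O(1/d)$.

## 5 Higher Degrees and Other Moment Orders

**Theorem 5.1** (A dimension-free law)**.** *Fix $q\ge2$ and $0\le\ell<q$. There is $c_q>0$ for which the following hold, with comparison constants depending only on $q$.*

*(a) If $(\log ed)^{4q^2}\le E\le c_qd^{q-\ell}$, then*
$$\mathrm{Learn}_{q,\ell}(E)\asymp\mathrm{Cert}_{q,\ell}(E)\asymp E^{-1/(q-\ell)}.$$
*For $\ell\ge1$, the lower endpoint may be replaced by $(\log ed)^{2(q-\ell)}$.*

*(b) If $\ell=q-1$ and $1\le E\le c_qd$, both quantities have order*
$$\min\left\{1,\ \frac1E+\Big(\frac{\log(ed/E)}E\Big)^q\right\}.$$

In the range of part (a), tolerance $\varepsilon$ costs $\Theta(\varepsilon^{-(q-\ell)})$ environments. Each additional moment order thus saves a factor of order $1/\varepsilon$. The restriction $q\ge2$ matters, because the classical linear rate $\log(ed/E)/E$ retains its logarithm.

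For a $q$-linear form $T$ on $\mathbb R^d$, let $\|T\|_F$ be the Euclidean norm of its coefficients. Let $\|T\|_\infty$ be its maximum over arguments in $[-1,1]^d$, and put $L_n=1+\max\{0,\log(d/n)\}$.

**Theorem 5.2** (Multilinear Kashin–Garnaev–Gluskin inequality)**.** *For every $n\ge1$ there is $G\in\mathbb R^{d\times n}$ with the following property. If a $q$-linear form $T$ vanishes whenever one of its arguments is a column of $G$, then*
$$\|T\|_F^2\le C_q\left\{\frac1n+\Big(\frac{L_n}n\Big)^q\right\}\|T\|_\infty^2. \tag{6}$$

The case $q=1$ is the classical theorem. For $n\le c_qd$, Lemmas B.2 and B.3 show that no choice of $G$ improves the order of (6) when its factor in braces is at most one.

**Why the logarithm leaves the leading term.** For a Gaussian design, the $r$th squared singular value of a weighted recovery error is $O(1/n+L_n/(rn))$. The logarithm therefore affects only about $L_n$ directions. A form that is small outside these directions in every mode pays the factor $L_n/n$ once per mode.

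## 6 Learning Under a Fixed Budget

Take $q=2$ and $\ell=1$. In the Gaussian channel of Anonymous (2026), environment $e$ releases
$$(\eta(x_e),\nabla\eta(x_e))+\frac{\sigma}{\sqrt{n_e}}\zeta_e,\qquad\zeta_e\overset{\text{iid}}\sim N(0,I_{d+1}),\qquad\sum_en_e=N.$$
We allow positive real allocations. Rounding our allocations changes only constants when $N\ge2E$. Let $\mathrm{Risk}(E,N)$ be the minimax expected squared error over $\mathcal M_{d,2}$, optimized over designs with at most $E$ environments. Define
$$v=\frac{\sigma^2d}{N\alpha^2},\qquad\rho=\min\{1,\ v^{1/3}+\sqrt{v\log d}\}.$$

**Theorem 6.1** (Optimal learning from few environments)**.** *Suppose $N\alpha^2/\sigma^2\le d^4$. Then $\mathrm{Risk}(E,N)\ge c\rho$ for every $E$. If $\mathbb R^n$ contains $d$ unit vectors whose pairwise inner products have absolute value at most $\mu$, then*
$$\mathrm{Risk}(2n+1,N)\le C(\rho+\mu^2).$$
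*In particular, the rate $\rho$ is attained with*
$$E=O\left(\frac1\rho\min\left\{\log d,\ \frac{\log^2d}{\log^2(2/\rho)}\right\}\right). \tag{7}$$

For example, let $N\alpha^2/\sigma^2=d^{1+3a}$ with $0<a<1$ fixed. The minimax rate is $d^{-a}$, and (7) attains it with $O_a(d^a)$ environments. Theorem 4.1 shows that $\Omega(d^a)$ are necessary, since an invisible polynomial also leaves the noisy release unchanged.

At larger tolerances, (7) exceeds (5). Most of this difference is unavoidable.

**Theorem 6.2** (Noise can require more environments)**.** *There are universal $c,\varepsilon_0,d_0>0$ with the following property. Suppose*
$$d\ge d_0,\qquad d^{-1/8}\le\varepsilon\le\varepsilon_0,\qquad\frac{N\alpha^2}{\sigma^2}\le d^{3/2},\qquad E\le\frac{c\log d}{\varepsilon\log(1/\varepsilon)}.$$
*For every design and allocation, some $\eta\in\mathcal M_{d,2}$ has $V(\eta)\ge\varepsilon$ and a release within total variation $1/4$ of the release of $1/2$. Hence no rule certifies tolerance $\varepsilon$ with both error probabilities at most $1/4$, and $\mathrm{Risk}(E,N)\ge c\varepsilon$.*

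At $\varepsilon=\log^{-2}d$, exact moments need $\Theta(\log^2d)$ environments, whereas these budgets need $\Omega(\log^3d/\log\log d)$. When $d^{-1/8}\le\rho=o(1)$, the theorem shows that (7) is optimal up to a factor $O(\log(1/\rho))$.

## 7 Conclusion

The identification threshold is the endpoint of a quantitative law for bounded mechanisms. With exact moments, we determine that law at every count in the quadratic case, and over a wide range for each fixed degree and moment order. Under noise, we leave a logarithmic gap in the environment count and do not determine the optimal certification rate. Our lower bounds concern designs fixed in advance, and we make no claim about computational efficiency.

# Appendix

## A Notation and Published Tools

Constants $c,C$ may change between lines and depend only on $q$. A matrix is also viewed as a bilinear form, so $\|Q\|_\infty=\max_{\xi\in[-1,1]^d}\|Q\xi\|_1$.

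For a tensor $Z$, the flattening $Z_{(a)}$ has rows indexed by mode $a$ and columns indexed by the other modes. The nuclear norm is $\|\cdot\|_*$. Eigenvalues $\lambda_r$ and singular values $\sigma_r$ are listed in decreasing order.

Write $f\in\mathcal P_{d,q}$ as $f(x)=\sum_{p=0}^qT_p(x,\dots,x)$ with $T_p$ symmetric. Then
$$\|f\|_2^2=\sum_pp!\,\|T_p\|_F^2,\qquad\|T_p\|_\infty\le C\|f\|_\infty. \tag{8}$$
The first statement is Parseval's identity. For the second, multiaffinity bounds $f$ by $\|f\|_\infty$ on the solid cube. The coefficients of $t\mapsto f(tx)$ are therefore at most $C\|f\|_\infty$, and polarization bounds $T_p$.

We use the following published results.

**(T1) Grothendieck's theorem** (Pisier, 2012). If $\Phi:\ell_\infty^d\to L_1(\nu)$ is linear and $y_1,\dots,y_d$ lie in a Euclidean unit ball, then $\int\|\sum_j(\Phi e_j)y_j\|_2\,d\nu\le K_G\|\Phi\|$. Also, every matrix factors as $Q=D_1^{1/2}BD_2^{1/2}$, where $D_1,D_2\succeq0$ are diagonal with trace one and $\|B\|_{\rm op}\le K_G\|Q\|_\infty$.

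**(T2) Width lower bound** (Garnaev & Gluskin, 1984). For $1\le n<k$, every subspace of $\mathbb R^k$ of codimension at most $n$ contains $u$ with $\|u\|_1=1$ and $\|u\|_2^2\ge c\min\{1,\log(ek/n)/n\}$.

**(T3) Euclidean sections** (Kashin, 1977). For large $k$, a uniformly random subspace of $\mathbb R^k$ of a given dimension at most $3k/4$ satisfies $\|z\|_1\ge c\sqrt k\|z\|_2$ for all its vectors, with probability at least $3/4$.

**(T4) Gaussian matrices** (Davidson & Szarek, 2001). Let $s\le n$. The singular values of an $s\times n$ matrix with independent $N(0,1/n)$ entries lie within $\sqrt{s/n}+t$ of one, with probability at least $1-2e^{-nt^2/2}$. By Gaussian isoperimetry, its Frobenius distance from any set of probability at least $1/2$ exceeds $t$ with probability at most $e^{-nt^2/2}$.

**(T5) Incoherent vectors** (Nelson et al., 2012; Alon, 2009). For $1/(3\sqrt d)\le\mu<1/2$, there are $d$ unit vectors with pairwise inner products at most $\mu$ in absolute value, in dimension $O(\mu^{-2}\min\{\log d,\log^2d/\log^2(1/\mu)\})$. Conversely, let a real $k\times k$ matrix have unit diagonal and all other entries at most $\mu$ in absolute value, where $k^{-1/2}\le\mu<1/4$. Its rank is at least $c\log k/(\mu^2\log(1/\mu))$.

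**(T6) Fano's method** (Tsybakov, 2009, Theorem 2.5). Let $M\ge2$, and let $M+1$ parameters with laws $P_0,\dots,P_M$ be pairwise $\Delta$-separated. If $M^{-1}\sum_k\mathrm{KL}(P_k\|P_0)\le(\log M)/16$, the minimax squared risk is at least $c\Delta^2$.

## B Mechanisms That Every Design Misses

Fix any design with $E$ environments. Each lemma constructs an invisible $f$ with $\|f\|_\infty\le1$.

**Lemma B.1** (Extreme Hessians)**.** *For $(q,\ell)=(2,1)$ and $1\le s\le d$, one can achieve $\operatorname{Var}f\ge(s+1-m_s-E)/(8s^2)$.*

*Proof.* Assume the numerator is positive, and restrict all vectors to their first $s$ coordinates. Let $U$ be an orthonormal basis matrix for $\operatorname{span}\{x_e-x_1\}^\perp$. It has $m\ge s+1-E$ columns. Choose an extreme point $B$ of the compact convex set
$$\{B=B^\top:\|B\|_{\rm op}\le1,\ \operatorname{diag}(UBU^\top)=0\}.$$

Suppose $B$ has $j$ eigenvalues in $(-1,1)$. If $\binom{j+1}2>s$, some nonzero symmetric matrix supported on their eigenspace satisfies the $s$ diagonal equations. Adding and subtracting a small multiple of it contradicts extremality. Thus $j\le m_s$, and $Q=UBU^\top$ has $\|Q\|_F^2\ge m-m_s$.

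The polynomial $\frac12(X-x_1)^\top Q(X-x_1)$ is multiaffine and invisible. Its variance is at least $\|Q\|_F^2/2$, and its supremum norm is at most $2s$. Divide it by $2s$. □

**Lemma B.2** (Products of linear forms)**.** *If $E\le d/(4(\ell+1))$, one can achieve $\operatorname{Var}f\ge c\min\{1,\log(ed/E)/E\}^{\ell+1}$.*

*Proof.* Take $\ell+1$ disjoint coordinate blocks of size $\lfloor d/(\ell+1)\rfloor$. By (T2), block $a$ supports a vector $u_a$ orthogonal to every $x_e$, with $\|u_a\|_1=1$ and $\|u_a\|_2^2\ge c\min\{1,\log(ed/E)/E\}$. Put $f(X)=\prod_a\langle u_a,X\rangle$. Each term in a derivative of order at most $\ell$ retains a factor that vanishes at $x_e$. Finally, $\|f\|_\infty=1$ and $\operatorname{Var}f=\prod_a\|u_a\|_2^2$. □

**Lemma B.3** (Dense interactions)**.** *If $E\le c_qd^{q-\ell}$, one can achieve $\operatorname{Var}f\ge cE^{-1/(q-\ell)}$.*

*Proof.* Take $s=\lceil CE^{1/(q-\ell)}\rceil\le d$, with $C$ large enough that $E\sum_{j\le\ell}\binom sj\le\frac12\binom sq$. Among homogeneous multiaffine polynomials of degree $q$ in $s$ variables, the invisible ones form a subspace of dimension at least $\frac12\binom sq$.

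Let $f$ be standard Gaussian in this subspace, so that its expected squared $L_2$ norm is at least $\frac12\binom sq$. Its $2^s$ values are centered Gaussians of variance at most $\binom sq$, so $\mathbb E\|f\|_\infty^2\le Cs\binom sq$. Some nonzero realization therefore has $\operatorname{Var}f=\|f\|_2^2\ge(c/s)\|f\|_\infty^2$. □

*Proof of the lower bounds in Theorems 4.1 and 5.1.* We use (3). For Theorem 4.1 with $E\le d/8$, apply Lemma B.1 with $s=8E$. Since $m_s\le4\sqrt E$, it gives $3/(512E)$. Lemma B.2 supplies the other term. For $E>d/8$, Lemma B.1 with $s=d$ gives $(E_*-E)/(8d^2)$, which dominates both terms of (4) up to a constant. Lemmas B.2 and B.3 give the lower bounds in Theorem 5.1. □

## C Proof of the Multilinear Inequality

### C.1 The spectrum of the recovery error

**Lemma C.1** (A design with few weak directions)**.** *For each $n\ge1$ there is $G\in\mathbb R^{d\times n}$, with rows of norm at most $2$, that has the following property. For every diagonal $D\succeq0$ with $\operatorname{tr}D\le1$, there is $A\in\mathbb R^{d\times n}$ with $\|A\|_{\rm op}\le3$ such that $M=(I-AG^\top)D^{1/2}$ satisfies*
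$$\|M\|_F\le1,\qquad\sigma_r(M)^2\le\frac Cn\Big(1+\frac{L_n}r\Big)\quad\text{for all }r. \tag{9}$$

*Proof.* If $n\ge d$, take $A=G=[I\ \ 0]$. If $n<d$ and $n<200\log(ed)=200(L_n+\log n)$, then $n\le CL_n$. In this case $A=G=0$ works, because $\lambda_r(D)\le1/r$.

*Choice of $G$.* In the remaining case, draw independent $N(0,1/n)$ entries. Let $G_S$ denote the rows indexed by $S$, where $|S|=s\le n/100$. By (T4), the matrices with all singular values in $[3/4,5/4]$ have probability at least $1/2$. Hence, except with probability $(ed/s)^{-3s}$,
$$G_S=O_S+H_S,\qquad\sigma_j(O_S)\in[3/4,5/4]\ \ (j\le s),\qquad\|H_S\|_F^2\le h(s):=\frac{6s\log(ed/s)}n. \tag{10}$$
The failure probabilities sum over all $S$ to at most $\sum_{s\ge1}e^{-2s}<1/6$. The probability that some row has norm above $2$ is at most $de^{-n/2}<1/2$. Fix $G$ avoiding all these events.

*An eigenvalue bound.* Put $\Delta=D-8D^{1/2}GG^\top D^{1/2}$. We claim that
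$$\lambda_r(\Delta)\le\frac Cn\Big(1+\frac{L_n}r\Big). \tag{11}$$
Set $s_0=c_0n\min\{1,r/L_n\}$ and $s=\lfloor s_0\rfloor$, for a small constant $c_0\le1/100$. If $s=0$, the claim follows from $\Delta\preceq I$. Otherwise, since $h$ is increasing and $s_0\ge c_0n/L_n$,
$$h(s)\le\frac{6c_0r}{L_n}\big(L_n+\log L_n+\log(1/c_0)\big)\le\frac r{64}.$$

Let $S$ index the $s$ largest entries of $D$, and obtain $D'$ by setting these entries to zero. By (10) and Mirsky's singular-value inequality, at most $16h(s)\le r/4$ singular values of $G_S$ are below $1/2$.

The matrix $sD'$ has entries in $[0,1]$ and trace at most $s$. It is therefore a convex combination of coordinate projections of rank at most $s$. For $|S'|=s$, (10) gives $G_{S'}^\top G_{S'}\preceq4I+2H_{S'}^\top H_{S'}$. The function $B\mapsto\operatorname{tr}(B-4I)_+$ is monotone and convex, so
$$\operatorname{tr}(sG^\top D'G-4I)_+\le2h(s)\le r/32.$$
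Thus at most $r/32$ eigenvalues of $sG^\top D'G$ exceed $5$.

Write $z=D^{1/2}y$. The two counts show that, for all $y$ in a subspace of codimension less than $r$,
$$\|z_S\|_2^2\le4\|G_S^\top z_S\|_2^2,\qquad\|G^\top D'^{1/2}y\|_2^2\le5\|y\|_2^2/s.$$
Since $G_S^\top z_S=G^\top z-G^\top D'^{1/2}y$, on this subspace we have
$$\|z\|_2^2\le\|z_S\|_2^2+\|y\|_2^2/s\le8\|G^\top z\|_2^2+41\|y\|_2^2/s.$$
The Courant–Fischer theorem gives $\lambda_r(\Delta)\le41/s\le82/s_0$, proving (11).

*Choice of $A$.* Let $R=\Delta_+$. Since $\Delta\preceq D$, we have $\operatorname{tr}R\le1$. For every $y$,
$$\|D^{1/2}y\|_2^2\le\|\sqrt8\,G^\top D^{1/2}y\|_2^2+\|R^{1/2}y\|_2^2.$$
So there is a contraction $[A_0\ \ B]$ with $D^{1/2}=\sqrt8A_0G^\top D^{1/2}+BR^{1/2}$. Take $A=\sqrt8A_0$. Then $M=BR^{1/2}$, and (9) follows. □

For the rest of this appendix, $G$ is the matrix of Lemma C.1.

**Lemma C.2** (One decoder for all coordinates)**.** *Let $1\le p\le q$ be an integer, and let $W\succeq0$ satisfy $\operatorname{tr}W^p\le1$. There is $A$ with $\|A\|_{\rm op}\le3$ and*
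$$\max_i\|W^{1/2}(I-AG^\top)e_i\|_2^2\le C\big(n^{-1/p}+L_n/n\big).$$

*Proof.* Fix a diagonal $D\succeq0$ of trace one, and take $A,M$ from Lemma C.1. Let $p'\in(1,\infty]$ be conjugate to $p$. The eigenvalues of $MM^\top$ split as $a_r+b_r$, where $0\le a_r\le C/n$, $\sum_ra_r\le1$, and $0\le b_r\le CL_n/(nr)$. Hence $\|a\|_{p'}\le Cn^{-1/p}$ and $\|b\|_{p'}\le CL_n/n$. Hölder's inequality for Schatten norms gives
$$\sum_iD_{ii}\|W^{1/2}(I-AG^\top)e_i\|_2^2=\operatorname{tr}(WMM^\top)\le C\big(n^{-1/p}+L_n/n\big).$$
The left side is convex in $A$ and linear in $D$, and both range over compact convex sets. The minimax theorem gives one $A$ that works for every $D$. □

### C.2 Two tensor estimates

**Lemma C.3** (Iterated Grothendieck inequality)**.** *Let $T$ be $q$-linear, and let $Y_1,\dots,Y_q$ have columns of norm at most one. Then*
$$\sum_i\|(Y_2\otimes\dots\otimes Y_q)\,T(e_i,\cdot)\|_F\le K_G^{q-1}\|T\|_\infty. \tag{12}$$
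*Consequently $Z=(Y_1\otimes\dots\otimes Y_q)T$ satisfies $\|Z_{(a)}\|_*\le K_G^{q-1}\|T\|_\infty$ for every $a$.*

*Proof.* Suppose Euclidean vectors $h_{ij}$ satisfy $\sum_i\|\sum_j\xi_jh_{ij}\|_2\le B$ for all $\xi\in[-1,1]^d$. For a standard Gaussian vector $g$, define $(\Phi e_j)(i,g)=\langle h_{ij},g\rangle$. As a map into $L_1$, it has norm at most $\sqrt{2/\pi}\,B$. Apply (T1) and the elementary bound $\mathbb E\|Mg\|_2\ge\sqrt{2/\pi}\|M\|_F$. For $\|y_j\|_2\le1$, this gives
$$\sum_i\Big\|\sum_jh_{ij}\otimes y_j\Big\|_F\le K_GB.$$
Use this implication in modes $2,\dots,q$ in turn, holding the later arguments fixed in the cube. This proves (12). The matrix $Z_{(1)}$ is a sum of rank-one matrices whose norms are bounded by the summands in (12). The other modes are treated in the same way. □

**Lemma C.4** (Balancing singular values across modes)**.** *Let $Z$ be a tensor, let $F$ be a set of $p\ge1$ modes, and put $\Gamma_a=Z_{(a)}Z_{(a)}^\top$. There are tensors $U^a$, $a\in F$, such that*
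$$Z=\Big(\bigotimes_{b\in F}\Gamma_b^{1/(2p)}\Big)\sum_{a\in F}U^a,\qquad\|U^a_{(a)}\|_{\rm op}\le C.$$

*Proof.* Negative powers are taken on the range of each matrix. For $p=1$, the matrix $\Gamma_a^{-1/2}Z_{(a)}$ is a partial isometry, which proves the claim.

Let $p\ge2$, and let $P_{a,k}$ be the spectral projection of $\Gamma_a$ for $(4^{-k-1},4^{-k}]$. For $\mathbf k\in\mathbb Z^F$, define
$$U_{\mathbf k}=\Big(\bigotimes_{b\in F}\Gamma_b^{-1/(2p)}P_{b,k_b}\Big)Z.$$
Applying $\bigotimes_b\Gamma_b^{1/(2p)}$ to $\sum_{\mathbf k}U_{\mathbf k}$ recovers $Z$. Since $\|P_{a,k_a}Z_{(a)}\|_{\rm op}\le2^{-k_a}$,
$$\|(U_{\mathbf k})_{(a)}\|_{\rm op}\le2^{-k_a}\prod_{b\in F}2^{(k_b+1)/p}=2\cdot2^{-\sum_b(k_a-k_b)/p}. \tag{13}$$

Assign $\mathbf k$ to the first $a$ maximizing $k_a$, and let $U^a$ be the sum of the blocks assigned to $a$. Fix the offsets $k_a-k_b\ge0$. Distinct indices with these offsets differ in every coordinate. Because $p\ge2$, their flattenings have orthogonal row spaces and orthogonal column spaces. Their sum therefore still obeys (13). Summing over offsets gives $\|U^a_{(a)}\|_{\rm op}\le2(1-2^{-1/p})^{-(p-1)}$. □

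### C.3 The inequality with observed terms

**Proposition C.5.** *Let $T$ be $q$-linear, and let $F$ be a set of $p\ge1$ modes. Obtain $Z$ from $T$ by applying, in each mode outside $F$, a matrix with columns of norm at most $2$. Let $Z^J$ be $Z$ with $G^\top$ applied in every mode of $J$. Then*
$$\|Z\|_F\le3^p\sum_{\varnothing\ne J\subseteq F}\|Z^J\|_F+C\left\{\frac1n+\Big(\frac{L_n}n\Big)^p\right\}^{1/2}\|T\|_\infty.$$

*Proof.* Rescale so that $\|Z\|_F=1$, and apply Lemma C.4. Each $W_a=\Gamma_a^{1/p}$ has $\operatorname{tr}W_a^p=1$. Lemma C.2 gives $\Pi_a=I-A_aG^\top$ such that $W_a^{1/2}\Pi_a$ has columns of norm at most $C\gamma$, where $\gamma^2=n^{-1/p}+L_n/n$. By Lemma C.3 and the duality between nuclear and operator norms,
$$\Big\langle\Big(\bigotimes_{b\in F}\Pi_b\Big)Z,\,Z\Big\rangle=\sum_{a\in F}\Big\langle\Big(\bigotimes_{b\in F}W_b^{1/2}\Pi_b\Big)Z,\,U^a\Big\rangle\le C\gamma^p\|T\|_\infty.$$
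Expanding $\bigotimes_b(I-A_bG^\top)$ shows that the left side is at least $1-\sum_{J\ne\varnothing}3^{|J|}\|Z^J\|_F$. Finally, $\gamma^{2p}\le C\{1/n+(L_n/n)^p\}$. □

Theorem 5.2 is the case $p=q$, in which every $Z^J$ vanishes.

## D Matching Environment Designs

Throughout this appendix, $f$ is invisible and $\|f\|_\infty\le1$. By (3), it suffices to bound $\|f\|_2^2$. If a choice of $n$ below equals zero, then $E$ is bounded and the trivial bound $\|f\|_2^2\le1$ suffices.

### D.1 Grids on small subspaces

The *grid* of vectors $g_1,\dots,g_k$ consists of the points $\tau\sum_at_ag_a$ with $t\in\{0,\dots,q\}^k$. Here $\tau>0$ is small enough to meet the radius constraint. A polynomial of degree at most $q$ that vanishes on this grid vanishes on the span of the vectors.

Let $k=q-\ell$ and $n=\lfloor E^{1/k}/(q+1)\rfloor$. Use the grids of all $k$-tuples of columns of $G$, which together contain at most $E$ points. The release at the origin shows that $T_p=0$ for $p\le\ell$.

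Fix $p>\ell$, and let $t_j$ be the Frobenius norm of $T_p$ after applying $G^\top$ in $j$ modes. Every order-$\ell$ derivative of $f$ vanishes on the span of any $k$ columns. Differentiating it at the origin along $p-\ell\le k$ columns gives $t_j=0$ for $j\ge p-\ell$.

For $j<p-\ell$, at least $\ell+1$ modes remain. Apply Proposition C.5 to $\ell+1$ of them. By symmetry and (8),
$$t_j\le C\sum_{i>j}t_i+C\{1/n+(L_n/n)^{\ell+1}\}^{1/2}.$$
Downward induction on $j$ bounds $t_0$. Summing over $p$ yields
$$\|f\|_2^2\le C\{1/n+(L_n/n)^{\ell+1}\}. \tag{14}$$

For $k=1$, this proves Theorem 5.1(b). It also proves Theorem 4.1 for $E\le d/2$, where $E_*-E\asymp d$. If $\ell\ge1$ and $E\ge(\log ed)^{2k}$, then $L_n\le C\sqrt n$ and (14) is $O(1/n)$. This proves Theorem 5.1(a) for $\ell\ge1$.

### D.2 Values alone

For $\ell=0$, the bound (14) has an extra logarithm, which a second family of grids removes. Put
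$$\Lambda=\log(ed),\qquad n=\lfloor cE^{1/q}\rfloor,\qquad n'=\lceil\Lambda^{3/2}\sqrt n\rceil,\qquad n''=\lceil\Lambda^2n\rceil.$$
Let $G,G',G''$ be the corresponding matrices from Lemma C.1. Use the grids of all $q$-tuples from $G$. Add the grids of all $q$-tuples whose first vector is a column of $G'$ and whose other vectors are columns of $G'$ or $G''$. The number of points is at most $C(n^q+\Lambda^{2q}n^{q-1/2})$. This is at most $E$ when $E\ge\Lambda^{4q^2}$ and $c$ is small.

We have $T_0=0$. For $1\le p<q$, the form $T_p$ vanishes on all $p$-tuples from $G''$. Applying Proposition C.5 one mode at a time gives $\|T_p\|_F^2\le C\Lambda/n''\le C/n$. It remains to bound $T=T_q$.

*Reduction to a few directions.* Let $T^{(j)}$ be $T$ with $G^\top$ applied in its first $j$ modes, so $T^{(q)}=0$. Let $w_i$ be the sum, over $0\le j<q$, of the norms of the $i$th rows of $T^{(j)}_{(j+1)}$. By (12), $\sum_iw_i\le C_1$. Put $D=\operatorname{diag}(w)/C_1$. Then
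$$T^{(j)}_{(j+1)}=D^{1/2}B_j,\qquad\|B_j\|_F\le C_1.$$

Take $A$ from Lemma C.1 and put $\Pi=I-AG^\top$. Let $P$ project onto the first $\lceil\Lambda\rceil$ left singular vectors of $\Pi D^{1/2}$. By (9), $\|(I-P)\Pi D^{1/2}\|_{\rm op}\le C/\sqrt n$. Since $T^{(q)}=0$, telescoping gives
$$T=\sum_{j=0}^{q-1}\big(A^{\otimes j}\otimes\Pi\otimes I^{\otimes(q-j-1)}\big)T^{(j)}.$$
It follows that $\|(I-P)^{\otimes q}T\|_F\le C/\sqrt n$. By symmetry of $T$,
$$\|T\|_F^2\le\frac Cn+q\|PT_{(1)}\|_F^2\le\frac Cn+C\Lambda\max_{\|z\|_2=1}\|T(z,\cdot)\|_F^2. \tag{15}$$

*A single direction.* For $i=1,2$, let $Z_i$ be $T$ with $G'^\top$ applied in its first $i$ modes. Applying $G''^\top$ in all remaining modes gives zero. Proposition C.5, used one mode at a time, therefore gives $\|Z_i\|_F\le C\sqrt{\Lambda/n''}$.

Fix a unit vector $z$. Lemma C.2 for $G'$, with $p=1$ and $W=zz^\top$, gives
$$z=G'a+y,\qquad\|a\|_2\le3,\qquad\max_i|y_i|\le C\sqrt{\Lambda/n'}.$$
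The first part satisfies $\|T(G'a,\cdot)\|_F\le3\|Z_1\|_F$.

The form $T(y,\cdot)=T(z,\cdot)-T(G'a,\cdot)$ has supremum norm at most $C\sqrt{\Lambda/n'}$. Applying $G'^\top$ in one of its modes gives a tensor of norm at most $\|Z_1\|_F+3\|Z_2\|_F$. Proposition C.5 in that mode now bounds $\|T(y,\cdot)\|_F$, and we obtain
$$\|T(z,\cdot)\|_F^2\le C\Big(\frac\Lambda{n''}+\frac{\Lambda^2}{n'^2}\Big)\le\frac C{\Lambda n}.$$
Substitution in (15) completes the proof of Theorem 5.1. □

### D.3 Quadratic designs near the threshold

It remains to prove the upper bound in Theorem 4.1 for $d/2<E<E_*$. We may assume that $d$ is large, since the right side of (4) is at least $d^{-2}$. Put $m=d+1-E$ and $j=m-m_d=E_*-E$.

**Lemma D.1.** *There is an $m$-dimensional subspace $K\subseteq\mathbb R^d$ such that (i) $\|\xi\|_1\ge c\sqrt d\|\xi\|_2$ for all $\xi\in K$, and (ii) every symmetric zero-diagonal matrix with range in $K$ has rank at most $4j$.*

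*Proof.* If $j>m/4$, use (T3). Otherwise put $h=\lceil m/2\rceil$, and write points of $\mathbb R^m$ as
$$(z,w,y)\in\mathbb R^{2j}\times\mathbb R^h\times\mathbb R^{m-h-2j}.$$
Let $d_1=\binom{m-h+1}2$. Construct $U\in\mathbb R^{d\times m}$ with independent rows $u_i$. The first $d_1$ rows are standard Gaussian on $\{w=0\}$, and the others are standard Gaussian on $\{z=0\}$. Let $K$ be the range of $U$.

Since $m_d<m\le4m_d/3$, we have $d/5\le d_1\le d/2$ for large $d$. Almost surely, $U$ has rank $m$. The projections of $K$ onto the two row blocks are uniformly random subspaces of dimension $O(\sqrt d)$. With probability at least $1/2$, both satisfy (T3). Adding their inequalities gives (i).

A matrix in (ii) has the form $UBU^\top$, where the quadratic form $u^\top Bu$ vanishes at every $u_i$. The first $d_1$ generic points force this form to vanish on $\{w=0\}$. Every remaining monomial thus involves $w$. After excluding the $2jh$ monomials $z_aw_b$, the number left is
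$$\binom{m+1}2-d_1-2jh\le d-d_1,$$
because $\binom{m+1}2-d\le\binom{m+1}2-\binom{m_d+1}2\le jm\le2jh$. The $d-d_1$ generic points on $\{z=0\}$ force the coefficients of these monomials to vanish. Only the terms $z_aw_b$ survive, so $\operatorname{rank}B\le4j$. □

Use the origin together with an orthonormal basis of $K^\perp$ scaled by $\alpha$. This design has $E$ points. An invisible $f$ equals $\frac12X^\top QX$, where $Q$ is symmetric, has zero diagonal, and has range in $K$. For a unit vector $y$, two uses of (i) give
$$c^2d\,\|Qy\|_2\le c\sqrt d\,\|Qy\|_1\le c\sqrt d\max_{\xi\in\{-1,1\}^d}\|Q\xi\|_2\le\|Q\|_\infty.$$
By (ii) and (8), $\|f\|_2^2=\frac12\|Q\|_F^2\le Cj/d^2$. This completes the proof of Theorem 4.1. □

## E Proofs for a Fixed Budget

Write $P_Q$ for the law of the release of $\frac12+\frac12X^\top QX$. Since $|x_e^\top Qx_e|\le\|Qx_e\|_2$,
$$\mathrm{KL}(P_Q\|P_0)\le\sigma^{-2}\sum_en_e\|Qx_e\|_2^2. \tag{16}$$

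### E.1 The lower bound in Theorem 6.1

Suppose $B_1,\dots,B_M$, with $M\ge2$, are symmetric zero-diagonal matrices satisfying
$$\|B_k\|_\infty\le C,\qquad\|B_k\|_F^2=2/s,\qquad\|B_k-B_{k'}\|_F^2\ge c/s\quad(k\ne k').$$
Put $Q_k=\theta OB_kO^\top$ for a uniformly random signed permutation matrix $O$. These define valid mechanisms when $\theta$ is below a small constant. Since $\mathbb EQ_k^2=2\theta^2I/(sd)$, some $O$ makes the average of (16) over $k$ at most $2\theta^2/(sv)$. Taking $\theta^2=c\min\{1,sv\log M\}$ in (T6) gives
$$\mathrm{Risk}(E,N)\ge c\min\{1/s,\ v\log M\}. \tag{17}$$

First take $s=\max\{1,\lfloor v^{-1/3}/2\rfloor\}$, which is at most $d/2$ because $v\ge d^{-3}$. At least half of the $s\times s$ sign matrices $\Sigma$ have $\|\Sigma\|_{\rm op}\le C\sqrt s$. Greedy Hamming packing selects a family of them with $\log M\ge cs^2$ and pairwise distance at least $s^2/4$. Place $s^{-3/2}\Sigma$ and its transpose in two off-diagonal blocks. Then (17) gives $c\min\{1,v^{1/3}\}$.

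The other term of $\rho$ matters only when $v\ge\log^{-3}d$. In that case take $s=\lceil(v\log d)^{-1/2}\rceil\le\lceil\log d\rceil$. Use $B=e_1u^\top+ue_1^\top$, where $u_1=0$ and $u$ has $s$ nonzero entries, each equal to $\pm1/s$. Greedy packing gives $\log M\ge cs\log d$, so (17) gives $c\min\{1,\sqrt{v\log d}\}$. □

### E.2 The upper bound in Theorem 6.1

Assume $\rho<1$, since otherwise the constant estimator suffices. Let $G\in\mathbb R^{d\times n}$ have the given unit vectors $r_1,\dots,r_d$ as rows. After a rotation of $\mathbb R^n$, all its columns $g_a$ have squared norm $d/n$.

*Stability.* The entries of $H=I-GG^\top$ are at most $\mu$ in absolute value. For symmetric $Q$, the factorization in (T1) gives
$$\operatorname{tr}(QHQH)\le\|BD_2^{1/2}HD_1^{1/2}\|_F^2\le K_G^2\mu^2\|Q\|_\infty^2.$$
The left side equals $\|Q\|_F^2-2\|QG\|_F^2+\|G^\top QG\|_F^2$. Hence
$$\|Q\|_F^2\le2\|QG\|_F^2+K_G^2\mu^2\|Q\|_\infty^2. \tag{18}$$

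*Design.* Give budget $N/2$ to the origin, and budget $N/(4n)$ to each point $\pm\alpha\sqrt{n/d}\,g_a$. The origin estimates the constant and linear coefficients with total mean squared error at most $v\le\rho$. Let $Q$ be the Hessian of $\eta$, and put $\Theta=QG$. Rescaled gradient differences give $\Theta+\sqrt{2v}\,\Xi$, where $\Xi$ is standard Gaussian.

*Approximation.* Let $s=\lceil1/\rho\rceil\le d$. By (8) and (12),
$$\sum_j\|Qe_j\|_2\le C,\qquad\sum_i\|\Theta^\top e_i\|_2\le C.$$
Sample $s$ terms of $\Theta=\sum_j(Qe_j)r_j^\top$ independently, with probabilities proportional to their norms, and form the unbiased average. Its mean squared error is at most $C/s$. So some matrix $B$ with at most $s$ nonzero columns has $\|\Theta-BG\|_F^2\le C/s$.

Deleting all but the $s$ largest rows of $\Theta$ also costs at most $C/s$. Delete the same rows from $B$. We obtain $\Theta_0$ with $\|\Theta-\Theta_0\|_F^2\le C/s$ in the set
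$$\mathcal U=\{BG:B\text{ is supported on }s\text{ rows and }s\text{ columns}\}.$$
This set is a union of at most $d^{2s}$ subspaces, each of dimension at most $s^2$.

*Estimation.* Let $\widehat\Theta$ be a least-squares fit in $\mathcal U$. Enlarge each subspace by $\Theta_0$, and let $\omega$ be the largest norm of the projection of $\Xi$ onto an enlarged subspace. Gaussian concentration and a union bound give $\mathbb E\omega^2\le C(s^2+s\log d)$. Comparing the fit with $\Theta_0$ gives
$$\|\widehat\Theta-\Theta\|_F^2\le\|\Theta_0-\Theta\|_F^2+2\sqrt{2v}\,\omega\|\widehat\Theta-\Theta_0\|_F.$$
By the triangle inequality, $\|\widehat\Theta-\Theta\|_F\le\|\Theta_0-\Theta\|_F+2\sqrt{2v}\,\omega$. Therefore
$$\mathbb E\|\widehat\Theta-\Theta\|_F^2\le C(1/s+vs^2+vs\log d)\le C\rho.$$

Among Hessians of mechanisms in $\mathcal M_{d,2}$, choose $\widehat Q$ minimizing $\|\widehat QG-\widehat\Theta\|_F$. Then $\|(\widehat Q-Q)G\|_F\le2\|\widehat\Theta-\Theta\|_F$ and $\|\widehat Q-Q\|_\infty\le C$. Applying (18) to $\widehat Q-Q$ gives risk at most $C(\rho+\mu^2)$. Finally, (7) follows from (T5) with $\mu=\sqrt\rho/3$. □

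### E.3 Proof of Theorem 6.2

Put $\mu=6\sqrt\varepsilon<1/4$, $M=\lceil\sqrt d\rceil$, and $r_i=(x_{e,i})_e\in\mathbb R^E$. At least half of the coordinates satisfy
$$\sum_en_ex_{e,i}^2\le2N\alpha^2/d. \tag{19}$$
Choose disjoint sets $I,I'$ of such coordinates, each of size $\lfloor d/4\rfloor$. We claim that some $i\in I$ and some $b$ supported on $I\setminus\{i\}$ satisfy
$$r_i=\sum_jb_jr_j,\qquad\|b\|_1\le1/\mu,\qquad\|b\|_2^2\le1/(\mu^2M). \tag{20}$$

If some $r_i$ is zero, take $b=0$. Otherwise, call $b$ a *representation* of $i$ if it is supported on $I\setminus\{i\}$ and meets the first two conditions. By Carathéodory's theorem, the support of any representation contains the support of one with at most $E+1$ nonzero entries. If some $i$ has $M$ representations with disjoint supports, their average satisfies (20).

Suppose no $i$ does. A maximal disjoint family of these small representations gives a set $B_i$, of size at most $M(E+1)$, that meets the support of every representation of $i$. Join each $i$ to the members of $B_i$. This graph has average degree at most $2M(E+1)$. Since $E\le d^{1/8}\log d$, Turán's bound gives an independent set $I_0$ of size at least $d^{1/4}$ for large $d$.

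For $i\in I_0$, the point $\mu r_i$ lies outside the convex hull of $\{\pm r_j:j\in I_0\setminus\{i\}\}$. Separation gives $a_i$ with $\langle a_i,r_i\rangle=1$ and $|\langle a_i,r_j\rangle|\le\mu$ for the other $j\in I_0$. The matrix of these inner products has rank at most $E$. This contradicts (T5) when the constant $c$ in the theorem is small, proving (20).

Choose $(i',b')$ in $I'$ in the same way, and set
$$f(X)=X_iX_{i'}-X_i\langle b',X\rangle-X_{i'}\langle b,X\rangle,\qquad\eta=\frac12+\frac\mu6f.$$
Since $\|f\|_\infty\le3/\mu$ and $\operatorname{Var}f\ge1$, we have $\eta\in\mathcal M_{d,2}$ and $V(\eta)\ge\varepsilon$. The first identity in (20) gives $\nabla f(x_e)=-x_{e,i}b'-x_{e,i'}b$. By (16), (19), (20), and $v\ge d^{-1/2}$, the divergence from the null release is at most
$$\frac{1}{36\sigma^2M}\cdot\frac{4N\alpha^2}d=\frac1{9vM}\le\frac19.$$
Pinsker's inequality bounds the total variation by $1/4$. This rules out the stated certificate, and Le Cam's two-point inequality gives the risk bound. □
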